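# Identifying generic covariances of rank at least four in long surveys, with fewer pairs of years than the band design

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the zero-inflated Poisson log-normal model for incomplete bird surveys, the latent covariance between two years is directly identified only if some site is visited in both. For $p$ years and a covariance matrix of rank $q$, Bricout et al. (2026) show that a band of $qp-q(q+1)/2$ pairs of years is enough, under a non-degeneracy condition. We ask how far this number can be reduced when one design must distinguish almost every covariance of rank at most $q$ from all other covariances, whatever their rank.

For every $q\ge4$ and $p\ge q+31$, we construct a design that saves $\lfloor (p-q-1)/30\rfloor$ pairs. No design saves more than $p-q-1$, so this saving has the optimal order. With year effects only and proportional replication of the visits, almost every such covariance is then estimable at the parametric rate, without specifying its rank. The construction also gives, for every $d\ge3$, graphs that are generically universally rigid in $\mathbb R^d$ but have too few edges to be generically rigid in $\mathbb R^{d+1}$.

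## 1 Introduction

**Context.** Bricout et al. (2026) analyse waterbird counts with the ZI-PLN-PCA model, a zero-inflated, low-rank version of the Poisson log-normal model (Aitchison and Ho, 1989; Batardière et al., 2025). Their imputations rely on a $p\times p$ covariance matrix $\Sigma$ between years. Their Proposition 2 identifies $\Sigma$ when every pair of years is observed at some site. Their Proposition 3 needs fewer pairs when $\Sigma$ has rank $q$. Its most economical instance, their Figure 1b, pairs each year with the $q$ preceding ones. This *band design* uses
$$B(p,q)=qp-\frac{q(q+1)}2$$
pairs of distinct years.

A survey is planned before $\Sigma$ is known, and the rank is then selected from the data. We therefore want one design that works for almost every low-rank $\Sigma$ and excludes competing covariances of any rank. The band has both properties. We study whether it is the smallest design that does.

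**Related works.** Proposition 3 of Bricout et al. rests on the completion theorem of Bishop and Yu (2014). Unique completion is closely related to the rigidity of frameworks (Singer and Cucuringu, 2010). Uniqueness among positive semidefinite matrices of all ranks corresponds to *universal* rigidity (Laurent and Varvitsiotis, 2014), with rank $q$ playing the role of dimension $q-1$. The band is a lateration graph, and such graphs are universally rigid in general position (Zhu, So and Ye, 2010).

Sparser graphs suffice if they may depend on the configuration (Kelly and Micheletti, 2014), or if they need only work for some generic configurations (Connelly, Gortler and Theran, 2020). Less is known about graphs that must work for all generic configurations. Jordán and Nguyen (2015, Question 3.6) asked whether, on the line, the lateration count $2p-3=B(p,2)$ is necessary. Dantas e Moura, Jordán and Silverman (2023) proved the lower bound $3p/2$ for $p\ge6$. They obtained $2p-3$ when all configurations with edges of non-zero length must be handled.

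The last authors also showed that an augmented Grötzsch graph is generically universally rigid on the line, because every ordering of its vertices stretches some cycle. This is the closest precedent for our argument, but their graph is denser than a lateration graph. We know of no earlier example below the lateration count, in any dimension.

**Our contribution.** Let $N^*(p,q)$ be the smallest number of pairs in a design that determines almost every covariance of each rank at most $q$, among covariances of all ranks. For $q\ge4$ and $p\ge q+1$, we prove that
$$\left\lfloor\frac{p-q-1}{30}\right\rfloor\;\le\;B(p,q)-N^*(p,q)\;\le\;p-q-1. \tag{1}$$
The right inequality is a standard parameter count. The left one is our main result, and no design satisfying the hypotheses of Proposition 3 of Bricout et al. can make any saving.

The proof builds three sign constraints on the difference between two competing covariances. They cannot all hold strictly, so one unobserved entry of the difference must vanish. Which one depends on $\Sigma$, but the design is arranged so that any of them forces the whole difference to vanish. The same construction shows that the $d$-dimensional analogue of the question of Jordán and Nguyen has a negative answer for every $d\ge3$.

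**Paper outline.** Section 2 recalls the model and reduces identifiability to matrix completion. Section 3 gives the design and the main proof. Section 4 deals with estimation, and Section 5 with universal rigidity.

## 2 ZI-PLN model and survey designs

### 2.1 Data and notations

**Partial observations.** The count at site $i\in[n]$ in year $j\in[p]$ is $Y_{ij}$. The set $\mathcal O$ of visited couples $(i,j)$ is fixed. We write $Y^O$ for the observed counts and $X^O$ for the matrix of their covariates. We keep two assumptions of Bricout et al., with their labels.

- **[A2]** $X^O$ has full column rank.
- **[A3]** Every year is observed at some site.

**Designs.** Let $\mathcal Q$ be the set of $(j,k)\in[p]^2$ such that some site is visited in both years. Under [A3] it contains the diagonal. The *design* is the graph $G$ on $[p]$ whose edges are the pairs $\{j,k\}$ with $j\ne k$ and $(j,k)\in\mathcal Q$. Its number of edges is $N(G)$. Every graph can be obtained with at most two visits per site.

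### 2.2 The model and its identifiable entries

**Model 1 (ZI-PLN).** The vectors $Z_i\sim\mathcal N(0,\Sigma)$ and the indicators $U_{ij}\sim\mathcal B(\pi_{ij})$ are all independent, with $\operatorname{logit}\pi_{ij}=x_{ij}^\top\gamma$. Given these variables, the counts are independent and
$$Y_{ij}\sim\mathcal P\big(U_{ij}\exp(x_{ij}^\top\beta+Z_{ij})\big).$$
The ZI-PLN-PCA model is the case $\Sigma=CC^\top$ with $C\in\mathbb R^{p\times q}$.

**Proposition 1.** *Under [A2] and [A3], two parameters $(\beta,\gamma,\Sigma)$ and $(\beta',\gamma',\Sigma')$ give the same distribution of $Y^O$ if and only if $\beta=\beta'$, $\gamma=\gamma'$, and $\Sigma$ and $\Sigma'$ agree on $\mathcal Q$.*

This follows from the moment calculation of Bricout et al., recalled in Appendix A.

We say that $\Sigma$ is *determined by $G$* if no other positive semidefinite matrix, of any rank, agrees with it on $\mathcal Q$. We call $G$ *$q$-sufficient* if, for each $r\in[q]$ and Lebesgue-almost every $C\in\mathbb R^{p\times r}$, the matrix $CC^\top$ is determined by $G$. Thus $N^*(p,q)$ is the minimum of $N(G)$ over $q$-sufficient designs.

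### 2.3 Two elementary bounds

Proposition 3 of Bricout et al. makes the following assumption.

- **[A4]** $\mathcal Q=\bigcup_\ell\mathcal J_\ell\times\mathcal J_\ell$, and each $\mathcal J_\ell$ after the first meets the union of the earlier ones in a set on which $\Sigma$ has rank at least $q$.

**Proposition 2.** *Assume [A3] and $p\ge q+1$.*

*(a) Under [A4], $N(G)\ge B(p,q)$.*

*(b) If $G$ is $q$-sufficient, then $N(G)\ge B(p,q)-(p-q-1)$.*

Part (a) says that the band is optimal under [A4]. Part (b) limits what any other argument can gain.

*Proof.* Let $t=|\mathcal J_1|$. The first block contains $t(t-1)/2$ edges, which is at least $qt-q(q+1)/2$ because $(t-q)(t-q-1)\ge0$. Each of the other $p-t$ years, when it first appears, is joined to at least $q$ years of earlier blocks. This proves (a). Part (b) is proved in Appendix B. ∎

## 3 Identifiability from fewer pairs of years

### 3.1 The design

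Let $q\ge4$, $p\ge q+1$ and $m=\lfloor(p-q-1)/30\rfloor$. The design $G_{p,q}$ consists of a core, $m$ modules of 30 years each, and the remaining years. The index $h\in\{1,2,3\}$ is always read modulo 3.

**The core.** Let $R$ be a set of $q-4$ years, empty when $q=4$. The core is
$$K=R\cup\{o_1,o_2,a_1,a_2,a_3\}.$$
It has $q+1$ years, and all its pairs are edges.

**A module.** A module starts with six new years $b_1,b_2,b_3,c_1,c_2,c_3$. We consider eight sets of years, called *cells*:
$$T_h=\{a_{h+1},b_h,c_h\},\qquad T'_h=\{a_{h+2},b_h,c_h\}\qquad(h=1,2,3),$$
$$V_1=\{a_2,a_3,c_1,c_3\},\qquad V_2=\{a_3,a_1,c_2,c_3\}.$$
Each cell receives three new *auxiliary* years of its own, so the module has $6+24=30$ years. It contributes exactly the following edges.

| Edges | Number |
|---|---|
| Each $b_h$ is joined to $R\cup\{o_1,o_2,a_h\}$. | $3(q-1)$ |
| Each $c_h$ is joined to $R$, and $c_3$ is joined to $c_1$ and $c_2$. | $3(q-4)+2$ |
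| The auxiliary years of each cell $F$ are joined to one another and to $R\cup F$. | $6\cdot3q+2(3q+3)$ |
| For each cell of size three, one of its auxiliary years is joined to $o_1$. | $6$ |

The total is $30q-1$. All modules are attached to the same core.

**The remaining years.** Each remaining year is joined to $q$ years of the core. Hence
$$N(G_{p,q})=\frac{q(q+1)}2+q(p-q-1)-m=B(p,q)-m. \tag{2}$$

### 3.2 Main result

Let $C\in\mathbb R^{p\times q}$ have rows $C_j$. We call $v\in\mathbb R^p$ a *relation* if $C^\top v=0$. Our first assumption is general position.

- **[B1]** Any $q$ rows of $C$ are linearly independent.

Under [B1], the core supports a non-zero relation $\alpha$. It is unique up to scale, and none of its coordinates on $K$ is zero.

For a cell $F$, let $S_F$ be the union of $R$ and the auxiliary years of $F$, in a fixed order. This set has $q-1$ elements. For $j\in F$, define
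$$u_F(j)=\det\begin{pmatrix}C_{S_F}\\ C_j\end{pmatrix}\ne0.$$
For each module, put
$$\lambda_h=-\frac{\alpha_{a_{h+1}}}{\alpha_{a_{h+2}}},\qquad
\rho_1=\frac{u_{V_1}(a_3)}{u_{V_1}(a_2)},\qquad
\rho_2=\frac{u_{V_2}(a_1)}{u_{V_2}(a_3)},\qquad
\rho_3=\frac1{\rho_1\rho_2}.$$
These numbers satisfy
$$\lambda_1\lambda_2\lambda_3=-1,\qquad\rho_1\rho_2\rho_3=1. \tag{3}$$

- **[B2]** For each module and each $h$, the following three numbers are distinct:
$$\kappa_1=\frac{u_{T'_h}(a_{h+2})}{u_{T_h}(a_{h+1})},\qquad
\kappa_2=\rho_h\frac{u_{T'_h}(b_h)}{u_{T_h}(b_h)},\qquad
\kappa_3=\lambda_h\frac{u_{T'_h}(c_h)}{u_{T_h}(c_h)}.$$

**Proposition 3 (Identifiability below the band).** *Let $q\ge4$ and $p\ge q+1$.*

*(a) If $C\in\mathbb R^{p\times q}$ satisfies [B1] and [B2], then $CC^\top$ is determined by $G_{p,q}$.*

*(b) Assumptions [B1] and [B2] hold outside the zero set of a non-zero polynomial in the entries of $C$ with integer coefficients.*

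*(c) If $1\le r<q$ and any $r$ rows of $C\in\mathbb R^{p\times r}$ are independent, then $CC^\top$ is determined by $G_{p,q}$.*

*Consequently $G_{p,q}$ is $q$-sufficient, and (1) holds.*

Like the rank condition in [A4], Assumptions [B1] and [B2] exclude only an algebraic set of measure zero. They impose no signs or magnitudes on the loadings. By Proposition 1, under [A2], no other parameter of Model 1 gives the same distribution of the observed counts.

### 3.3 Proof of the main result

Let $C$ satisfy [B1]. We call a symmetric matrix $\Delta$ *admissible* if it vanishes on $\mathcal Q$ and every relation $v$ satisfies the following two properties.

- **(P1)** $v^\top\Delta v\ge0$.
- **(P2)** If $\Delta$ vanishes on $\operatorname{supp}v\times\operatorname{supp}v$, then $\Delta v=0$.

Suppose that $\Sigma'$ is positive semidefinite and agrees with $CC^\top$ on $\mathcal Q$. Then $\Delta=\Sigma'-CC^\top$ is admissible. Indeed $\Delta v=\Sigma'v$ for every relation, and $v^\top\Sigma'v=0$ implies $\Sigma'v=0$. To prove (a), it therefore suffices to show that every admissible matrix is zero.

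We write $\Delta(j,k)$ for the entries of an admissible matrix, and call a set $J$ *settled* if $\Delta$ vanishes on $J\times J$. The next two lemmas are classical in substance. The first is lateration, and the second is the simplest case of the energy argument of Connelly (1982).

**Lemma 1.** *If $J$ is settled and $\Delta(j,k)=0$ for $q$ distinct years $k\in J$, then $J\cup\{j\}$ is settled.*

*Proof.* Let $l$ be any other year of $J$. By [B1], there is a relation $v$ supported on $l$ and those $q$ years, with $v_l=1$. By (P2), $0=(\Delta v)_j=\Delta(j,l)$. Also $\Delta(j,j)=0$. ∎

**Lemma 2.** *Let $F$ be a cell, $u=u_F$, and let $j\ne k$ belong to $F$.*

*(i) $u(j)u(k)\Delta(j,k)\le0$.*

*(ii) If $\Delta(j,k)=0$, then $\Delta(l,j)/u(j)=\Delta(l,k)/u(k)$ for every $l\in F$.*

*Proof.* By linearity of the determinant, $C_j/u(j)-C_k/u(k)$ lies in the span of the rows indexed by $S_F$. So there is a relation $v$ supported on $S_F\cup\{j,k\}$ with $v_j=1/u(j)$ and $v_k=-1/u(k)$. By construction, $\Delta$ vanishes on $S_F\times(S_F\cup F)$. Hence
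$$v^\top\Delta v=-\frac{2\Delta(j,k)}{u(j)u(k)},\qquad
(\Delta v)_l=\frac{\Delta(l,j)}{u(j)}-\frac{\Delta(l,k)}{u(k)}\quad(l\in F).$$
Now (i) follows from (P1), and (ii) from (P2). ∎

*Proof of Proposition 3(a).* Let $\Delta$ be admissible. Fix a module and write
$$y_h=\Delta(a_{h+1},b_h),\qquad y'_h=\Delta(a_{h+2},b_h),\qquad z_h=\Delta(b_h,c_h),$$
$$w_h=\Delta(a_{h+1},c_h),\qquad w'_h=\Delta(a_{h+2},c_h).$$

**Step 1: the core.** The core is settled, so $\Delta\alpha=0$ by (P2). The year $b_h$ is joined to all of $K$ except $a_{h+1}$ and $a_{h+2}$. Row $b_h$ of this identity thus reads $\alpha_{a_{h+1}}y_h+\alpha_{a_{h+2}}y'_h=0$, that is,
$$y'_h=\lambda_hy_h. \tag{4}$$

**Step 2: the cells of size four.** In each $V\in\{V_1,V_2\}$, the two years of type $a$ are joined, and so are the two years of type $c$. Apply Lemma 2(ii) to both pairs. It shows that
$$\frac{\Delta(a,c)}{u_V(a)\,u_V(c)}$$
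takes the same value on the four pairs $(a,c)$ in $V$. In particular $w'_1=\rho_1w_1$ and $w'_2=\rho_2w_2$. Moreover,
$$w_3=\Delta(a_1,c_3)=\rho_2\Delta(a_3,c_3)=\rho_1\rho_2\Delta(a_2,c_3)=\rho_1\rho_2w'_3.$$
Hence, for all three values of $h$,
$$w'_h=\rho_hw_h. \tag{5}$$
The two cells share the pair $(a_3,c_3)$. Therefore
$$\text{the seven numbers }w_h,\ w'_h,\ \Delta(a_3,c_3)\text{ are all zero or all non-zero.} \tag{6}$$

**Step 3: one entry vanishes.** Multiply the inequalities of Lemma 2(i) over the three pairs of $T_h$. The factors $u$ form a non-zero square, so $y_hz_hw_h\le0$. The cell $T'_h$ gives $y'_hz_hw'_h\le0$ in the same way. With (4) and (5), we obtain
$$y_hz_hw_h\le0\qquad\text{and}\qquad\lambda_h\rho_h\,y_hz_hw_h\le0.$$
By (3), some $h$ satisfies $\lambda_h\rho_h<0$. For this index, $y_hz_hw_h=0$.

**Step 4: the zero propagates.** We claim that, for any $h$, if one of $y_h,z_h,w_h$ vanishes then all three do. Drop the index $h$, and put $a=a_{h+1}$, $a'=a_{h+2}$, $u=u_{T_h}$ and $u'=u_{T'_h}$. In each case below, we apply Lemma 2(ii) in both cells and substitute (4) and (5).

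- If $y=0$, then $y'=0$, and
$$\frac{w}{u(a)}=\frac z{u(b)},\qquad\frac{\rho w}{u'(a')}=\frac z{u'(b)}.$$
These give $(\kappa_1-\kappa_2)z=0$. By [B2], $z=0$, and so $w=0$.

- If $w=0$, then $w'=0$, and
$$\frac{y}{u(a)}=\frac z{u(c)},\qquad\frac{\lambda y}{u'(a')}=\frac z{u'(c)}.$$
These give $(\kappa_1-\kappa_3)z=0$. By [B2], $z=0$, and so $y=0$.

- If $z=0$, then
$$\frac{y}{u(b)}=\frac w{u(c)},\qquad\frac{\lambda y}{u'(b)}=\frac{\rho w}{u'(c)}.$$
These give $(\kappa_2-\kappa_3)y=0$. By [B2], $y=0$, and so $w=0$.

This proves the claim. For the index found in Step 3, it gives $w_h=0$. All seven numbers in (6) then vanish. The claim now applies to every $h$, and with (4) it shows that all $y_h$, $y'_h$ and $z_h$ vanish. Every cell of every module is therefore settled.

**Step 5: completion.** Start from the settled set $K$ and add the years of each module in the order below, using Lemma 1. Each line lists at least $q$ years that have already been added and against which $\Delta$ vanishes.

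| Year added | Earlier years used |
|---|---|
| $b_1,b_2,b_3$ | $K$ |
| $c_3$ | $R\cup\{a_1,a_2,a_3,b_3\}$ |
| $c_h$, for $h=1,2$ | $R\cup\{a_{h+1},a_{h+2},b_h,c_3\}$ |
| Each auxiliary year of a cell $V$ of size four | $R\cup V$ |
| The auxiliary year $s$ joined to $o_1$, for a cell $T$ of size three | $R\cup T\cup\{o_1\}$ |
| The other two auxiliary years of $T$ | $R\cup T\cup\{s\}$ |

Each remaining year is then added through its $q$ neighbours in the core. So $[p]$ is settled, and $\Delta=0$. ∎

*Proof of Proposition 3(b).* Assumption [B1] requires finitely many minors to be non-zero. By Cramer's rule, each difference between two of $\kappa_1,\kappa_2,\kappa_3$ is a ratio of integer polynomials whose denominator is a product of such minors. It remains to show that none of these differences is identically zero.

Fix a module, an index $h$ and a matrix satisfying [B1]. Vary only the rows of the three auxiliary years of $T'_h$. This leaves $\lambda_h$, $\rho_h$ and $u_{T_h}$ unchanged. The linear form defining $u_{T'_h}$ can be made any non-zero form that vanishes on the rows indexed by $R$. Since the $q-1$ rows indexed by $R\cup T'_h$ are independent, this form can take any three non-zero values on $T'_h$. We can thus arrange $(\kappa_1,\kappa_2,\kappa_3)=(1,2,3)$.

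The product of all the minors and all the numerators is the required polynomial. ∎

*Proof of Proposition 3(c).* Let $\Delta=\Sigma'-CC^\top$ as before. Lemma 1 holds with $r$ in place of $q$. For each cell $F$, the set $S_F$ is settled, has $q-1\ge r$ elements, and is completely joined to $F$. So $S_F\cup F$ is settled. Step 5 then gives $\Delta=0$. ∎

Parts (a) to (c) show that $G_{p,q}$ is $q$-sufficient. Inequality (1) follows from (2) and Proposition 2(b).

**Illustration.** For $q=4$ and $p=35$, there are 595 pairs of years. The band uses 130 of them and $G_{35,4}$ uses 129. The sign in (3) has a geometric meaning. After projection from the rows indexed by $R\cup\{o_1,o_2\}$ and rescaling, the years $a_1,a_2,a_3$ become three points on a line. In these coordinates, $\lambda_h<0$ exactly when $a_h$ lies between the other two. The design does not know which point is in the middle, and only uses the fact that exactly one is.

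## 4 Inference

### 4.1 Stability of the completion

The proof above relies on exact equalities, whereas the entries on $\mathcal Q$ are only estimated. Write $\|D\|_{\mathcal Q}=\max_{(j,k)\in\mathcal Q}|D_{jk}|$, and let $\|\cdot\|$ be the Frobenius norm.

**Proposition 4.** *Let $G$ be $q$-sufficient and $1\le r\le q<p$. For almost every $C\in\mathbb R^{p\times r}$, there is a constant $L$, depending on $C$ and $G$, such that every positive semidefinite $\Sigma'$ satisfies*
$$\|\Sigma'-CC^\top\|\le L\,\|\Sigma'-CC^\top\|_{\mathcal Q}.$$

This is a short consequence of a theorem of Gortler and Thurston (2014). The proof is in Appendix B.

### 4.2 Estimation without choosing the latent dimension

Suppose that the only covariates are year effects. Let $\widehat M_{j,1}$, $\widehat M_{j,2}$ and $\widehat M_{j,3}$ be the first three empirical factorial moments of the counts observed in year $j$. For an edge $\{j,k\}$, let $\widehat P_{jk}$ be the average of $Y_{ij}Y_{ik}$ over the sites visited in both years. Put
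$$\widetilde\sigma_{jj}=\log\frac{\widehat M_{j,1}\widehat M_{j,3}}{\widehat M_{j,2}^{\,2}},\qquad
\widetilde\sigma_{jk}=\log\frac{\widehat P_{jk}}{\widehat M_{j,1}\widehat M_{k,1}},$$
with the value zero when an expression is undefined. Let $\widehat\Sigma$ minimize $\|\Sigma'-\widetilde\sigma\|_{\mathcal Q}$ over all positive semidefinite $\Sigma'$. This is a convex problem, and a minimizer exists because $\mathcal Q$ contains the diagonal.

**Proposition 5.** *Fix $q\ge4$, $p\ge q+1$ and $r\in[q]$. Consider Model 1 with year effects only, the design $G_{p,q}$, and $\Sigma=CC^\top$. Suppose that each $(j,k)\in\mathcal Q$ is observed at $\delta n$ sites or more, for a fixed $\delta>0$. Then, for almost every $C\in\mathbb R^{p\times r}$, as $n\to\infty$,*
$$\|\widehat\Sigma-\Sigma\|=O_P(n^{-1/2}).$$
*With probability tending to one, exactly $r$ eigenvalues of $\widehat\Sigma$ exceed $n^{-1/4}$.*

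*Proof.* The counts have finite moments of all orders, so each empirical moment has error $O_P(n^{-1/2})$. The limiting moments are positive. The identities of Appendix A then give $\|\widetilde\sigma-\Sigma\|_{\mathcal Q}=O_P(n^{-1/2})$. By minimality,
$$\|\widehat\Sigma-\Sigma\|_{\mathcal Q}\le2\|\widetilde\sigma-\Sigma\|_{\mathcal Q}.$$
Propositions 3 and 4 give the rate, and Weyl's inequality gives the last statement. ∎

## 5 Illustration on universal rigidity

A configuration of the vertices of a graph in $\mathbb R^d$ is *universally rigid* if every configuration with the same edge lengths, in any dimension, has all the same pairwise distances. It is *generic* if its coordinates are algebraically independent over $\mathbb Q$. The graph is *generically universally rigid* in $\mathbb R^d$ if all its generic configurations there are universally rigid.

**Proposition 6.** *For $d\ge3$ and $p\ge d+32$, the graph $G_{p,d+1}$ is generically universally rigid in $\mathbb R^d$ and has*
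$$(d+1)p-\binom{d+2}2-\left\lfloor\frac{p-d-2}{30}\right\rfloor$$
*edges. In particular, it is not generically rigid in $\mathbb R^{d+1}$.*

*Proof.* Let $P\in\mathbb R^{p\times d}$ be generic, and set $q=d+1$ and $C=[\mathbf 1\ \ P]$.

We first check [B1] and [B2]. Both are unchanged when each row $C_j$ is multiplied by a number $t_j\ne0$. Indeed $\lambda_h$ and $\rho_h$ are then both multiplied by $t_{a_{h+2}}/t_{a_{h+1}}$, so $\kappa_1,\kappa_2,\kappa_3$ are multiplied by a common factor. Hence some matrix with first column $\mathbf 1$ satisfies both assumptions. The polynomial constructed for Proposition 3(b) therefore remains non-zero when the first column is set to $\mathbf 1$. It has integer coefficients, so it does not vanish at the generic $P$.

Let $P'$ be a configuration in any dimension with the same edge lengths, and define
$$\Delta(j,k)=\tfrac12\big(\|P_j-P_k\|^2-\|P'_j-P'_k\|^2\big).$$
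This matrix vanishes on $\mathcal Q$. With $g_j=(\|P_j\|^2-\|P'_j\|^2)/2$, we have
$$\Delta=P'P'^\top-PP^\top+g\mathbf 1^\top+\mathbf 1g^\top.$$
A relation $v$ satisfies $\mathbf 1^\top v=0$ and $P^\top v=0$. Consequently
$$v^\top\Delta v=\|P'^\top v\|^2,\qquad\Delta v=P'P'^\top v+(g^\top v)\mathbf 1.$$
The first identity is (P1). Suppose that $v\ne0$ and that its support is settled. Then $P'^\top v=0$, so $\Delta v$ is a constant vector. This vector vanishes on the support of $v$, and is therefore zero. This is (P2).

Thus $\Delta$ is admissible, and the proof of Proposition 3(a) gives $\Delta=0$. The number of edges is given by (2). Finally, generic rigidity in $\mathbb R^{d+1}$ requires at least $(d+1)p-\binom{d+2}2$ edges when $p\ge d+2$ (Asimow and Roth, 1978). ∎

## 6 Discussion

The band is the smallest design covered by [A4]. For $q\ge4$ and $p\ge q+31$, it is not the smallest design that identifies almost every covariance of rank at most $q$ against competitors of all ranks. In this range the largest possible saving is of order $p-q$, uniformly in $q$. We have not determined the best constant in (1).

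The result is mainly structural. By Proposition 2(b), no $q$-sufficient design saves more than one pair per year, and ours saves one pair every thirty years. It gives no saving for the North African survey of Bricout et al., where rank 16 is selected for the period 1990–2023. We have not bounded the constant in Proposition 4, so we do not claim that our design estimates $\Sigma$ more precisely than the band.

Two restrictions come from the construction. First, each $c_h$ is tied to four earlier years besides $R$, which is why we need $q\ge4$. We say nothing about ranks 2 and 3, nor about the question of Jordán and Nguyen on the line. Second, the band works under [B1] alone, whereas our proof also uses [B2]. We do not know whether a design with fewer than $B(p,q)$ pairs can determine $CC^\top$ for every $C$ satisfying [B1].

## Appendix A. Moments of the observed counts

*Proof of Proposition 1.* For $(i,j)\in\mathcal O$, the factorial moment of order $t\ge1$ of $Y_{ij}$ is
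$$M_t=\pi_{ij}\exp\big(t\,x_{ij}^\top\beta+t^2\sigma_{jj}/2\big).$$
Hence
$$\sigma_{jj}=\log\frac{M_1M_3}{M_2^2},\qquad\pi_{ij}=\frac{M_1^3M_3}{M_2^3},\qquad x_{ij}^\top\beta=\log\frac{M_1}{\pi_{ij}}-\frac{\sigma_{jj}}2.$$
For distinct years observed at site $i$,
$$\sigma_{jk}=\log\frac{\mathbb E(Y_{ij}Y_{ik})}{\mathbb E(Y_{ij})\,\mathbb E(Y_{ik})}.$$
The distribution of $Y^O$ thus determines the entries of $\Sigma$ on $\mathcal Q$ and, by [A2], the vectors $\beta$ and $\gamma$. Conversely, the sites are independent, and the distribution at a site involves $\Sigma$ only through the submatrix of its visited years. ∎

## Appendix B. Dimension count and stability

Let $G$ be $q$-sufficient and $1\le r\le q<p$. Let $\varphi:\mathbb R^{p\times r}\to\mathbb R^{p+N(G)}$ send $C$ to the entries of $CC^\top$ on the diagonal and on the edges. For almost every $C$, the following hold together:

- $C$ has rank $r$ and algebraically independent entries;
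- $\Sigma=CC^\top$ is determined by $G$;
- the differential $d\varphi$ attains its maximal rank at $C$.

Fix such a $C$. Let $\Pi$ be the orthogonal projection onto $\ker C^\top$, and put
$$\mathcal T=\{CH^\top+HC^\top:H\in\mathbb R^{p\times r}\}=\{D=D^\top:\Pi D\Pi=0\}.$$
This space has dimension $pr-r(r-1)/2$.

By the constant rank theorem, the fibre of $\varphi$ through $C$ is locally a manifold with tangent space $\ker d\varphi$. The product $C'C'^\top$ equals $\Sigma$ on this fibre, so $CH^\top+HC^\top=0$ for every $H\in\ker d\varphi$. Therefore
$$\text{restriction to }\mathcal Q\text{ is injective on }\mathcal T. \tag{7}$$

*Proof of Proposition 2(b).* Take $r=q$. By (7), $p+N(G)\ge pq-q(q-1)/2$. If equality held, $d\varphi$ would be onto, and the image of $\varphi$ would contain a neighbourhood of $\varphi(C)$. For small $\varepsilon>0$, some $C'C'^\top$ would then agree with $\Sigma-\varepsilon I_p$ on $\mathcal Q$. The matrix $C'C'^\top+\varepsilon I_p$ would agree with $\Sigma$ on $\mathcal Q$ and have rank $p>q$, a contradiction. Hence
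$$N(G)\ge pq-\frac{q(q-1)}2-p+1=B(p,q)-(p-q-1).\qquad∎$$

*Proof of Proposition 4.* We use the following theorem of Gortler and Thurston (2014). Consider a generic, universally rigid configuration in $\mathbb R^r$ of a graph with $\nu\ge r+2$ vertices. Then there is a positive semidefinite $\nu\times\nu$ matrix of rank $\nu-r-1$ that vanishes on pairs of distinct non-adjacent vertices, and whose kernel contains the constant vector and the coordinate vectors of the configuration.

Add to $G$ a vertex joined to all the years. Place it at the origin, and place year $j$ at $C_j$. The edge lengths carry the same information as the entries of $\Sigma$ on $\mathcal Q$, so this configuration is universally rigid. A suitable translation makes it generic.

Apply the theorem, and delete the row and column of the added vertex. Each of these is minus the sum of the others, so the rank is unchanged. We obtain a positive semidefinite matrix $\Psi$ of rank $p-r$, supported on $\mathcal Q$, with $\Psi C=0$. In particular $\Psi\succeq\omega\Pi$ for some $\omega>0$.

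Let $D=\Sigma'-\Sigma$. The matrix $\Pi D\Pi=\Pi\Sigma'\Pi$ is positive semidefinite, so
$$\omega\|\Pi D\Pi\|\le\omega\operatorname{tr}(\Pi\Sigma')\le\operatorname{tr}(\Psi\Sigma')=\operatorname{tr}(\Psi D)\le\|D\|_{\mathcal Q}\sum_{j,k}|\Psi_{jk}|.$$
The remainder $D-\Pi D\Pi$ lies in $\mathcal T$. By (7), there is a constant $L_0$, depending only on $C$ and $G$, such that
$$\|D-\Pi D\Pi\|\le L_0\big(\|D\|_{\mathcal Q}+\|\Pi D\Pi\|\big).$$
Combining the two bounds gives the result. ∎
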